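# The Complexity of Complete Linkage Clustering When the Voronoi Diagram Is Given

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ points in the Euclidean plane are given together with their Voronoi diagram. We prove that an $\varepsilon$-approximation of their complete linkage hierarchy, $0<\varepsilon\le 0.1$, can be found in $O(n\log\log(1/\varepsilon))$ expected time. An exact hierarchy can be found in $O(n\log\log\Delta)$ expected time, where $\Delta$ is the spread of the points. Both bounds are optimal for algebraic computation trees, the first for $\varepsilon\ge 2^{-n}$ and the second for $n^2\le\Delta\le 2^n$.

## 1. Introduction

The complete linkage (c-link) method starts with one cluster for each point of an $n$-point set $S$, and keeps merging two closest clusters until one cluster is left. The distance between clusters is $\delta(C,C')=\max\{|xy|:x\in C,\ y\in C'\}$. An $\varepsilon$-approximation may instead merge any pair whose distance is within a factor $1+\varepsilon$ of the smallest. The output is the resulting tree of clusters.

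For general dissimilarities the hierarchy can be computed in quadratic time [13]. For points in the Euclidean plane, Krznaric and Levcopoulos [11] gave an exact algorithm with running time $O(n\log^2 n)$. They also computed an $\varepsilon$-approximation in $O(n\log^2(1/\varepsilon))$ time from the Voronoi diagram. Later [12] they obtained $O(n\log n)$ time in every fixed dimension, exactly for the $L_1$ and $L_\infty$ metrics and approximately for the other $L_t$ metrics. We know of no published improvement of the two planar bounds.

Thus the Voronoi diagram makes the problem linear for every fixed accuracy. We ask how much work remains, once the diagram is known, as the accuracy increases. The answer is doubly logarithmic per point. Let the *spread* $\Delta$ be the ratio of the largest to the smallest distance in $S$. With the diagram given, we prove the following bounds on the expected time of algorithms that never err:

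- $\Theta(n\log\log(1/\varepsilon))$ for an $\varepsilon$-approximation, when $2^{-n}\le\varepsilon\le0.1$;
- $\Theta(n\log\log\Delta)$ for an exact hierarchy, when $n^2\le\Delta\le2^n$.

The upper bounds also hold outside these ranges of $n$, and never exceed $O(n\log n)$. In particular, the diagram reduces the exact problem to $\Theta(n\log\log n)$ time for polynomial spread, but gives no asymptotic help when the spread is unrestricted. The algorithms run on a real RAM with random bits and without the floor function. The lower bounds hold for algebraic computation trees, and hence for this machine.

Section 2 collects the results that we cite. Section 3 recalls the phases of [11] and groups them into epochs, within which clusters are represented by convex polygons. Section 4 contains the main work. It shows that all these polygons together have only $O(n)$ distinct edges, that $O(n)$ farthest point queries give all required distances, and that these queries can be answered quickly. Section 5 proves the lower bounds.

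## 2. Preliminaries

The first three items are taken from [11]. Throughout, $0\le\varepsilon\le0.1$.

**Definition 2.1.** An *$\varepsilon$-procedure* repeatedly merges two clusters whose distance is at most $1+\varepsilon$ times the current smallest distance. A hierarchy that such a procedure can produce is an *$\varepsilon$-approximation*. For $\varepsilon=0$ it is a c-link hierarchy.

**Fact 2.2** (Lemma 2.5 in [11]). If at some moment of an $\varepsilon$-procedure all distances between clusters exceed $l$, then every disk of radius $O(l)$ contains $O(1)$ clusters.

Let $\operatorname{rdiam}(D)$ be the diameter of the axis-parallel bounding box of $D$. Let $\operatorname{gap}(D)$ be the least distance between a point of $D$ and a point of $S-D$.

**Definition 2.3.** A set $D\subseteq S$ is a *2-cluster* if $D=S$ or $\operatorname{gap}(D)>2\operatorname{rdiam}(D)$.

The 2-clusters form a tree under inclusion, with the single points as leaves. This tree and all gaps can be computed from the Voronoi diagram in $O(n)$ time. If $D$ has $k$ children, then $\operatorname{rdiam}(D)$ is at most $2^{O(k)}$ times the least distance between points in different children [11, Section 2].

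Call a pair $(U,W)$ of point sets *well separated* if $U$ and $W$ lie in two disjoint disks of a common radius $\rho$ that are at least $2\rho$ apart. A line then separates $U$ from $W$, so a convex polygon has at most two edges from $U$ to $W$. The next fact is used only in the analysis.

**Fact 2.4** [5]. Every planar set $R$ has $O(|R|)$ well-separated pairs of subsets such that any two points of $R$ lie on opposite sides of one of the pairs.

As in [11], a *Voronoi structure* is a farthest point Voronoi diagram prepared for point location. At each vertex of the diagram we store its sites in a cyclically ordered array.

**Fact 2.5** [1], [10]. A Voronoi structure for the $s$ vertices of a convex polygon, given in order, can be built in $O(s)$ time. It locates a point $z$ in $O(1+\log s)$ time, testing only signs of affine functions of $z$.

**Fact 2.6** [14]. Suppose that a convex polyhedron in fixed dimension has a separation algorithm that takes $T$ steps and tests only signs of affine functions of its input. Then a linear function can be minimized over the polyhedron in $T^{O(1)}$ time.

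## 3. An Outline of the Algorithm

### 3.1. Phases

We use the schedule of [11]. The 2-clusters are treated in post-order. The children of a 2-cluster $D$ are merged in phases with *parameters* $l_0,2l_0,4l_0,\dots$, where $l_0$ is the least distance between points in different children. A child $D'$ is idle until the phase whose parameter $l$ satisfies $l\le\operatorname{gap}(D')<2l$. From then on it is *active*, as are the clusters formed from it within $D$.

At the start of a phase with parameter $l$, each active cluster receives a set of *neighbors*. This set includes all other active clusters at distance less than $2l$, and none at distance more than $10l$.

Each active cluster $C$ carries a convex polygon $P(C)$, possibly a point or a segment, with vertices in $C$. Section 3.3 ensures that at the start of the phase

$$\delta(C,C')-\varepsilon l\le\delta(P(C),P(C'))\le\delta(C,C'). \tag{1}$$

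For neighbors we compute $\tilde\delta(C,C')=\max\{l,\delta(P(C),P(C'))\}$. For all other pairs we put $\tilde\delta=\infty$. We then run the c-link method on these numbers, using the rule

$$\tilde\delta(C\cup C',C'')=\max\{\tilde\delta(C,C''),\tilde\delta(C',C'')\},$$

until no value is below $2l$. Whenever two clusters are merged, their polygons are replaced by the convex hull of their union. There are thus two kinds of polygon *operations*: distance computations and mergings.

**Fact 3.1** ([11, Section 3]). Suppose that at the start of each phase, with parameter $l$, the active clusters have diameters at most $1.1l$ and distances at least $l$, and that $O(1)$ of them meet any disk of radius $O(l)$. Then the number of active clusters, summed over all phases, is $O(n)$. Given the Voronoi diagram, the neighbors and the pairs to be merged can be found in total time $O(n)$, apart from the time for computing distances.

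This is what the analysis leading to Lemma 3.1 of [11] establishes; Section 5 of that paper also applies it to approximate distances. The implementation finds the mergings of a phase in a different order, which affects neither the operands nor the cost of any polygon operation.

### 3.2. Ordering the Operations in Time

Define the *time* of a merging to be its value $\tilde\delta$. The time of a distance computation is the parameter of its phase. For the analysis we sort all operations by time, keeping the c-link order within a phase and putting distance computations first in case of ties.

**Lemma 3.2.** *Assume (1). In this order the mergings form an $\varepsilon$-procedure. Just before an operation at time $t$, all clusters have diameters at most $1.1t$ and distances at least $t$, and $O(1)$ of them meet any disk of radius $O(t)$.*

*Proof.* By induction over the phases of a 2-cluster, all distances are at least $l$ when a phase with parameter $l$ starts, and $\delta\ge\min\{\tilde\delta,2l\}$ throughout that phase. Together with (1), this shows that a pair merged at time $t$ satisfies
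$$t\le\delta\le t+\varepsilon l\le(1+\varepsilon)t.$$
Mergings inside a child $D'$ have times at most $\operatorname{rdiam}(D')$. This is less than the parameter at which $D'$ becomes active, so the sorted order forms each cluster before using it.

Consider a closest pair $(A,B)$ just before a merging at time $t$. Let $D$ be the smallest 2-cluster containing both. If $A$ or $B$ were a proper subset of a child of $D$, that child would contain a closer pair. Hence both are unions of children.

The next merging among the children of $D$ has some time $t'\ge t$, and lies in a phase with $t'<2l$. If $A$ or $B$ is idle in that phase, then $\delta(A,B)\ge2l$. Otherwise $\delta(A,B)\ge\min\{\tilde\delta(A,B),2l\}\ge t'$. In both cases $\delta(A,B)\ge t$, so we have an $\varepsilon$-procedure.

The bound on distances before a distance computation follows by considering the next merging. The diameter of a cluster is the largest $\delta$ among the mergings that formed it, which gives the bound on diameters. Fact 2.2 now gives the last assertion. $\square$

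Thus Fact 3.1 applies, and there are $O(n)$ operations.

**Lemma 3.3.**

(a) *For a disk of radius $\rho$, only $O(1)$ mergings at times $\Omega(\rho)$ join two clusters that both meet the disk.*

(b) *For a well-separated pair $(U,W)$, only $O(1)$ mergings join a cluster meeting $U$ to a cluster meeting $W$.*

(c) *The clusters containing a given point take part in $O(1)$ operations with times in $[t,2t]$.*

*Proof.* Before the first merging in (a), $O(1)$ clusters meet the disk. Each such merging lowers this number, and no merging raises it. Part (b) follows by applying (a) to the smallest disk containing $U\cup W$.

For (c), Lemma 3.2 and part (a) allow $O(1)$ such operations per phase. Let $D'$ be a child of $D$ containing the point. The phases of $D$ in which the point is active have parameters in $(\operatorname{rdiam}(D'),\operatorname{rdiam}(D)]$, and $\operatorname{rdiam}(D)>2\operatorname{rdiam}(D')$. Hence the parameter doubles within every $O(1)$ phases in which the point is active. $\square$

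### 3.3. Epochs

Let $\varepsilon>0$, and put $L=\lceil\log_2(8/\varepsilon)\rceil$ and $\eta=2^{-L}$. Call a 2-cluster $D$ *remote* if $D=S$ or $\operatorname{rdiam}(D)<\eta\operatorname{gap}(D)$. Single points are remote. When a remote 2-cluster becomes active, we let its polygon be just one of its points, its *representative*.

The *part* of a remote 2-cluster $D$ consists of $D$ and the descendants that can be reached without entering another remote 2-cluster. We divide the phases of this part into *epochs*. Each epoch has a *base* $\lambda=\eta^e\operatorname{rdiam}(D)$, with $e$ an integer, and consists of the phases with parameters in $[\lambda,\lambda/\eta)$.

The epochs of all phases can be found top-down in $O(n)$ time, by repeatedly multiplying or dividing a base by $\eta$. A 2-cluster with $k$ children needs $O(k)$ steps. Passing to a nonremote child needs $O(1)$ steps, because its rectangular diameter is within a factor $1/\eta$ of the parameter at which it becomes active.

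When a polygon from an earlier epoch is first needed in an epoch with base $\lambda$, we *thin* it: we walk around it and drop each vertex that is within $\eta\lambda$ of the last vertex kept. The thinned polygons and the new representatives are the *initial polygons* of the epoch. Their vertices are its *initial vertices*.

**Lemma 3.4.** *Inequality (1) holds, and all epochs together have $O(n)$ initial vertices.*

*Proof.* Consider the Hausdorff distance between $P(C)$ and the convex hull of $C$ in a phase with parameter $l$. Passing to representatives contributes at most $2\eta l$. A merging does not increase the larger of the two errors. Successive thinnings add amounts $\eta\lambda$ with geometrically increasing $\lambda\le l$, hence at most $2\eta l$ in total. So the error is at most $4\eta l\le\varepsilon l/2$, which gives (1).

There are $O(n)$ initial polygons by Fact 3.1. A polygon thinned with base $\lambda$ belongs to a cluster formed before time $2\lambda$. Therefore all its edges, except possibly one, have lengths between $\eta\lambda$ and $3\lambda$.

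To count these edges, apply Fact 2.4 to the representatives used in one part. A given pair $(U,W)$ can be joined by such an edge in only $O(1)$ epochs of the part. In one epoch, the initial polygons belong to disjoint clusters. By Lemma 3.3(b), only $O(1)$ of these clusters meet both $U$ and $W$, and each contributes at most two edges. All parts together use at most $2n$ representatives, so the count is $O(n)$. $\square$

Every vertex inspected during a thinning was an initial vertex of the epoch from which its polygon comes. Hence all thinnings take $O(n)$ time.

## 4. Computing Distances Between Polygons

We now fix one epoch and prove the following.

**Lemma 4.1.** *Suppose that the epoch has $m$ initial vertices and $q$ distance computations. Suppose also that the clusters containing any one point take part in $O(L)$ of its operations, where $L\ge2$. Then all its operations can be performed in $O((m+q)\log L)$ expected time.*

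Every operation will be performed exactly on the polygons. Consequently, the polygons and the sequence of operations do not depend on our random choices.

### 4.1. Chains and Their Runs

Divide the directions into eight sectors of angle $\pi/4$. Write the directions of a sector as $u(\tau)=(1-\tau)u_0+\tau u_1$, $0\le\tau\le1$, where $u_0,u_1$ are its bounding unit vectors in counterclockwise order.

The *chain* of a polygon for a sector lists, in order, the vertices that are uniquely extreme in some direction $u(\tau)$. The *cone* of such a vertex is the closed interval of all $\tau$ for which it is extreme. The cones of a chain tile $[0,1]$. A polygon is stored as its eight chains. Mergings can only shrink cones, and a vertex or edge that leaves a chain never returns.

A *run* is a sequence of consecutive vertices of a chain. For a set $R$ of initial vertices, an *$R$-block* is a run with two distinct ends in $R$ and no other vertex in $R$.

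**Lemma 4.2.** *For every $R$, only $O(|R|)$ distinct $R$-blocks occur during the epoch.*

*Proof.* Fix a sector. We first count the pairs $(p,p')$ of ends. The initial chains give at most $|R|$ pairs. Suppose that a merging creates a new pair.

If $p$ and $p'$ come from the same old chain, then the vertex of $R$ that followed $p$ there has just disappeared. We charge the pair to this vertex, which is charged only once.

Otherwise we charge the pair to a well-separated pair $(U,W)$ that splits it, using Fact 2.4 for $R$. The vertices of $R$ on the new chain are in convex position, so one merging charges $(U,W)$ at most twice. By Lemma 3.3(b), only $O(1)$ mergings charge it. Thus there are $O(|R|)$ pairs of ends.

Now fix $p$ and $p'$ on a common chain. Suppose that a merging keeps both but changes the run between them. The new run must contain a vertex of the other cluster, since otherwise the extreme points would be unchanged in all directions between the two cones. As the chain turns by at most $\pi/4$, this vertex lies in the disk with diameter $pp'$. The merging has time at least $|pp'|/1.1$. By Lemma 3.3(a), the run changes $O(1)$ times. $\square$

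Taking all initial vertices as $R$, we see that only $O(m)$ distinct edges occur. Call a chain vertex together with its sector and cone an *item*. An item created by a merging is incident to a new edge or is an end of its chain. Hence only $O(m)$ distinct items occur.

### 4.2. Sweeping Two Chains

Given two chains, we cut $[0,1]$ into *stretches*, starting at $\tau=0$. On each chain, take the vertex whose cone contains $\tau$ and extends beyond it. Of these two vertices, the one whose cone ends later is the *pivot*, with ties broken arbitrarily. If its cone ends at $\tau'$, then $[\tau,\tau']$ is the next stretch. The *run of the stretch* consists of the vertices of the other chain whose cones meet $(\tau,\tau')$. We continue from $\tau'$.

*Mergings.* For each sector we sweep the two chains of that sector. On a stretch with pivot $a$, the function
$$\max_b\ (b-a)\cdot u(\tau),$$
where $b$ ranges over the run, is convex and piecewise linear in $\tau$. Three binary searches in the run find its minimum and its zeros. They determine the interval on which $a$ is extreme in the union. The new chain is therefore a concatenation of $O(1)$ old runs per stretch.

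*Distances.* For polygons $P$ and $P'$ let
$$\omega(u)=\max\{(a-b)\cdot u:a\in P,\ b\in P'\},$$
and write $d=\delta(P,P')$. The ends of the chains give the values of $\omega$ at the eight bounding unit vectors. Let $\omega^*$ be the largest of them, so that $d\cos(\pi/8)\le\omega^*\le d$.

We select the sectors for which both bounding values are at least $0.7\omega^*$. For each selected sector we sweep its chain of $P$ against the chain of $P'$ for the opposite sector. For each stretch we make one *query*: find a vertex of the other chain that is at least as far from the pivot as every vertex of the run.

The largest distance found is $d$. Indeed, if $(a,b)$ is a farthest pair, then $a$ and $b$ are uniquely extreme in the directions $a-b$ and $b-a$. A sector containing $a-b$ is selected, since $\cos(\pi/4)>0.7$. In one of its stretches, one of $a,b$ is the pivot and the other lies in the run.

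The function $\omega$ is $d$-Lipschitz. So for every unit vector $u$ in a selected sector,

$$\omega(u)\ge\bigl(0.7\cos(\pi/8)-\pi/8\bigr)d>d/4. \tag{2}$$

**Lemma 4.3.** *All sweeps of the epoch together have $O(m+q)$ stretches.*

*Proof.* There are $O(m+q)$ sweeps, so we may ignore the last stretch of each. For any other stretch $[\tau,\tau']$, pair the item of its pivot with the item taken on the other chain at $\tau'$. The cone of the latter contains $\tau'$ and begins in $(\tau,\tau']$. Thus each of the two cones contains an endpoint of the other. Different stretches of a sweep have different pivots.

A given pair of items arises in $O(1)$ sweeps. It occurs in at most one merging. If it occurs in a distance computation at time $t$, then its two points are at distance $\Theta(t)$, by (1) and (2). Lemma 3.3(c) allows only $O(1)$ such computations.

It remains to count distinct pairs. Say that an item *expires* at the first merging after which it is no longer an item of a polygon that this epoch keeps for its current cluster. Items still present expire at the last merging of the whole hierarchy. Charge each pair to a member that expires first.

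Let an item $x$ expire at time $t'$. Just before that moment, every partner $y$ charged to $x$ is still present. Since $x$ and $y$ were paired at a time at most $t'$, they are within distance $10t'$. By Lemma 3.2, the partners belong to $O(1)$ clusters. The cone of each partner contains one of the two endpoints of the cone of $x$, and each polygon has $O(1)$ such items. So each of the $O(m)$ items is charged $O(1)$ times. $\square$

### 4.3. Discarding One Run Out of Four

A chain will be divided into runs with separate Voronoi structures. Searching all of them would cost an extra logarithmic factor. The next lemma avoids this. Its crossing chords come from the construction of weak nets for points in convex position [7]. Its test is related to the search in farthest point diagrams used in [2].

**Lemma 4.4.** *Let $B_1,\dots,B_4$ be disjoint nonempty runs of a chain, each with at most $2^h$ vertices and a Voronoi structure, where $h\ge2$. In $O(h^{c})$ time, for an absolute constant $c$, we can choose at most three of their vertices and prepare the following constant-time test. Given any point $b$, the test names a run $B_i$ none of whose vertices is farther from $b$ than the farthest chosen vertex.*

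*Proof.* The convex hull of the four runs has four edges that connect different runs. Join the midpoints of opposite ones by two lines, and let $o$ be their intersection. The point $o$ is interior to the hull, and each of the four open wedges at $o$ contains one run. Consider
$$F(z)=\max_{p\in B_1\cup\dots\cup B_4}|zp|^2-|zo|^2 .$$
This is a maximum of affine functions with gradients $2(o-p)$, so it attains a minimum. Four point locations give a separation algorithm for its epigraph. By Facts 2.5 and 2.6, we find a minimizer $z^*$ in $h^{O(1)}$ time.

Let $K$ be the smallest disk centered at $z^*$ that contains the runs. By optimality, $o$ lies in the convex hull of the vertices on the boundary of $K$. Locating $z^*$ in the four diagrams gives these vertices as at most four ordered arrays. A binary search in a fan triangulation then finds two or three of them whose convex hull contains $o$. These are the chosen vertices. They cut the boundary of $K$ into two or three closed arcs.

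Let $\Gamma$ be one of these arcs, with ends $a$ and $a'$. Let $H$ be the closed halfplane bounded by the line $aa'$ that contains $\Gamma$. Since $o$ is not interior to $H$, one of the four open wedges misses $H$. We store the index of its run with $\Gamma$. This run lies in the convex hull of the complementary arc $\Gamma'$.

Given $b$, the test finds an arc $\Gamma$ containing a point of the circle farthest from $b$, and returns the stored index. On $\Gamma'$, the distance from $b$ is largest at $a$ or $a'$. By convexity the same is true on the convex hull of $\Gamma'$. $\square$

### 4.4. The Data Structure

*Proof of Lemma 4.1.* Put $h=\lceil2\log_2L\rceil$ and $N=2^h$. Give the initial vertices independent *ranks* in $\{0,\dots,h\}$, with $\Pr[\text{rank}\ge j]=2^{-j}$. Let $R_j$ be the set of vertices of rank at least $j$. We call the $R_j$-blocks the *blocks of level $j$*.

Each chain is kept, with its size, in a doubly linked skip list [15] with these ranks. The links of the list correspond to the blocks. Every block has a Voronoi structure for its vertices other than the last one.

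*Maintaining the lists.* A cut or concatenation takes $O(h)$ expected time. A search that starts at a known vertex and moves forward by $r$ vertices takes $O(h+r/N)$ expected time. The sizes of all swept chains add up to $O(mL)$. By Lemma 4.3, the sweeps and list updates therefore take expected time
$$O((m+q)h+mL/N)=O((m+q)h).$$

*Building the Voronoi structures.* After a merging we build structures only for the blocks that contain a new edge. All other blocks already have one. So each distinct block of each level is built once.

We bound the total size by the sampling argument of Clarkson and Shor [8]. Fix a level $j$ and let $p=2^{-j}$. A run with $s$ inner vertices is a block of this level with probability $p^2(1-p)^s$. Applying Lemma 4.2 to a random sample of rate $p/2$ gives
$$\sum (p/2)^2(1-p/2)^s=O(pm),$$
where the sum is over all distinct runs with at least two vertices. We have $1-p\le(1-p/2)^2$ and $(s+2)(1-p/2)^s=O(1/p)$. Hence
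$$\sum(s+2)\,p^2(1-p)^s=O(m).$$
By Fact 2.5, all levels together take $O(mh)$ expected time.

*Canonical blocks.* Mark each vertex of a chain whose rank is at least all earlier ranks, or at least all later ranks. Two consecutive marked vertices are the ends of a block, whose level is the smaller of their ranks. These *canonical* blocks cover the chain and can be listed by following links. The last vertex of the chain is inspected separately in every query.

For $j<h$, the canonical blocks of level $j$ lie in the prefix ending at the first vertex of rank above $j$, or in the corresponding suffix. (If there is no such vertex, take the whole chain.) In each of these, the number of vertices of rank $j$ is dominated by a geometric variable of mean $O(1)$. The total number of vertices is dominated by one of mean $O(2^j)$. By the Cauchy–Schwarz inequality, searching all canonical blocks of level $j$ takes $O(j+1)$ expected time. In a chain of size $s$, searching all blocks of level $h$ takes $O(hs/N)$ expected time.

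*Queries on a chain of size $s>N$.* We search each canonical block that meets the run of the query. The blocks containing the two ends of the run have expected size $O(N)$, so they cost $O(h)$ expected time. Apart from these searches, each block is searched at most once in a sweep. This adds $O(h^2+hs/N)=O(h^2s/N)$ per sweep, and $O(h^2mL/N)=O(m)$ in total.

*Queries on a chain of size $s\le N$.* Here we find the farthest vertex of the whole chain. Let $g=\lceil(c+8)\log_2h\rceil$, with $c$ as in Lemma 4.4. We search all canonical blocks of level below $g$, in $O(g^2)=O(h)$ expected time. If $g>h$, nothing remains.

Otherwise call the remaining canonical blocks *high*, and let $k$ be their number. Without their last vertices they are disjoint runs. We keep a table containing the test of Lemma 4.4 for every four of them.

A query goes through the high blocks in order. Whenever it holds four, it applies their test, records the chosen vertices, and discards the named block. Finally it searches the at most three blocks left. No discarded vertex is farther than all the recorded ones, so the farthest vertex seen is a correct answer. This takes $O(k+h)$ time.

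The number $k$ is at most a sum of $2h$ variables dominated by geometric variables of constant mean, plus a binomial variable of mean at most one. By Minkowski's inequality, $\mathbb E[k^a]=O(h^a)$ for every fixed $a\ge1$. In particular, a query takes $O(h)$ expected time.

*Building the tables.* The high blocks are determined by the portion of the chain between its first and last vertices in $R_g$. We build a table when it is first needed and keep it until this portion changes. A merging that neither creates nor destroys a block of level $g$ inherits all its high blocks from one old chain. By Lemma 4.2, the expected number of tables is therefore $O(m/2^g)$.

A table takes $O(k^4h^c)$ time. Those with $k\le h^2$ thus cost $O(mh^{c+8}/2^g)=O(m)$ in expectation. For the others, on each of the $O(q)$ queried chains of size at most $N$ we have
$$\mathbb E\bigl[k^4\mathbf 1_{k>h^2}\bigr]\le\frac{\mathbb E[k^{c+8}]}{h^{2c+8}}=O(h^{-c}).$$
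So they cost $O(q)$ in total.

There are $O(m+q)$ queries by Lemma 4.3, and $h=O(\log L)$. This proves the lemma. $\square$

**Theorem 4.5.** *Let $S$ be a set of $n$ points in the Euclidean plane, given with its Voronoi diagram.*

(a) *For $0<\varepsilon\le0.1$, an $\varepsilon$-approximation of a c-link hierarchy of $S$ can be computed in $O(n\log\log(1/\varepsilon))$ expected time.*

(b) *If the spread of $S$ is at most $\Delta$, where $\Delta\ge4$, then a c-link hierarchy of $S$ can be computed in $O(n\min\{\log\log\Delta,\log n\})$ expected time.*

*In both cases the output is always correct.*

*Proof.* For (b), use neither representatives nor thinning. Treat the whole computation as one epoch, whose initial polygons are the $n$ points. Then (1) holds with $\varepsilon=0$. All times lie between the smallest and the largest distance in $S$, and there are $O(n)$ operations. By Lemma 3.3(c), Lemma 4.1 applies with $L=\min\{n,\lceil\log_2\Delta\rceil\}$. A suitable $L$ is found in $O(n)$ time from the closest pair and the bounding box.

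For (a), use (b) if $\varepsilon<2^{-n}$. Otherwise use the epochs of Section 3.3. Their correctness follows from Lemmas 3.2 and 3.4. The times in one epoch differ by a factor at most $2^{L+1}$, so Lemma 3.3(c) gives the hypothesis of Lemma 4.1. The quantities $m+q$ add up to $O(n)$, by Fact 3.1 and Lemma 3.4. The total expected time is $O(n\log L)$. $\square$

## 5. A Matching Lower Bound

The idea is to view one small circular arc from many different scales. At each scale, the hierarchy depends on where the viewing direction falls among the points of the arc. The Voronoi diagram can be computed without finding this out.

**Theorem 5.1.** *Consider randomized algebraic computation trees that never err, and that receive $n$ points in the plane with their Voronoi diagram. The worst-case expected time is*

(a) *$\Omega(n\log\log(1/\varepsilon))$ for computing an $\varepsilon$-approximation, if $2^{-n}\le\varepsilon\le0.1$;*

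(b) *$\Omega(n\log\log\Delta)$ for computing a c-link hierarchy of sets of spread at most $\Delta$, if $n^2\le\Delta\le2^n$.*

*Proof.* Let $s\ge1$ be an integer with $3s+1\le n$, and let $0\le\varepsilon\le10^{-4s}$. We prove a bound of $\Omega(n\log s)-O(n)$. Write $v(\theta)=(\cos\theta,\sin\theta)$, and put
$$\theta_j=\frac\pi6+\frac{j\pi}{6s},\qquad r_i=10^i,\qquad\gamma=\frac1{100s^2}.$$
A *gadget* consists of the fixed points $-v(\theta_0),\dots,-v(\theta_s)$ and the movable points
$$b_i=r_i\,v(\varphi_i),\qquad c_i=(2r_i+1-\gamma)\,v(\varphi_i),\qquad 1\le i\le s,$$
where $\varphi_i\in[\pi/6,\pi/3]$.

The input has $G=\lfloor n/(3s+1)\rfloor$ gadgets with independent angles, translated by successive multiples of $(10r_s,10r_s)$. Any remaining points are placed at further multiples of this vector. The spread is at most $10^{3s}n$. We use the numbers $\tan(\varphi_i/2)$ as variables, so that all coordinates are rational functions of them.

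*The diagram can be computed in linear time.* List the movable points gadget by gadget, in the order $b_1,c_1,b_2,c_2,\dots$. Both coordinates increase along this list. The Voronoi diagram of such a list can be computed in linear time [9]. The diagram of the fixed points can be built into the tree, and two Voronoi diagrams can be merged in linear time [6]. So supplying the diagram saves only $O(n)$ steps.

*What the hierarchy reveals.* In one gadget, let $K_i$ consist of the fixed points and $b_1,c_1,\dots,b_i,c_i$, for $0\le i\le s$. Its diameter is at most $2r_i+2$, and all other points are at distance at least $7r_i$ from it. Hence every $\varepsilon$-procedure forms $K_i$.

For $i\ge1$, the points $b_i$ and $c_i$ are too far apart to be merged before $K_{i-1}$ is complete. Thus the procedure must at some moment choose a pair among the three clusters $K_{i-1}$, $\{b_i\}$ and $\{c_i\}$.

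Let $\psi$ be the distance from $\varphi_i$ to the nearest $\theta_j$. The movable points of $K_{i-1}$ are within $r_i$ of $b_i$. Therefore
$$\delta(K_{i-1},\{b_i\})=\sqrt{(r_i+1)^2-2r_i(1-\cos\psi)},\qquad |b_ic_i|=r_i+1-\gamma .$$
The third distance is at least $2r_i$, so that pair is never chosen.

If $\psi=0$, the first distance is $r_i+1$. If $\psi=\pi/(12s)$, it is at most
$$r_i+1-\tfrac{10}{11}(1-\cos\psi)<r_i+1-2\gamma.$$
Since $\varepsilon(r_i+1)<\gamma$, every $\varepsilon$-approximation contains the cluster $\{b_i,c_i\}$ in the first case, and none contains it in the second.

*Counting.* The *walls* $\varphi_i=\theta_j$ divide the space of all $sG$ angles into $s^{sG}$ open boxes, and $sG\ge n/8$. At the center of a box, the output has no cluster of the form $\{b_i,c_i\}$. On a wall it has at least one.

Fix the random choices. If a center reaches a certain leaf, then no input on a wall reaches that leaf. Different centers reaching the leaf therefore lie in different connected components of its set of inputs. By Ben-Or's bound [3], the leaves of depth at most $T$ have $2^{O(T+n)}$ such components in total. So at least half of the centers need $\Omega(n\log s)-O(n)$ steps. Averaging over the random choices gives the same bound for the expected time on some center.

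For (a), take $s=\lfloor\min\{\frac14\log_{10}(1/\varepsilon),\frac{n-1}3\}\rfloor$. For (b), take $\varepsilon=0$ and $s=\lfloor\min\{\frac16\log_{10}\Delta,\frac{n-1}3\}\rfloor$; the spread is then at most $n\sqrt\Delta\le\Delta$. When $s$ is below a suitable constant, the claims reduce to the trivial bound $\Omega(n)$. $\square$

## 6. Final Remarks and Further Research

For points with integer coordinates of size $n^{O(1)}$, the Voronoi diagram can be built in linear expected time using word operations [4]. If these operations are available, Theorem 4.5 gives an exact hierarchy of such points in $O(n\log\log n)$ expected time, with no diagram supplied.

The algorithms of [11] are deterministic, and the exact one uses linear space. Ours use random ranks, and store a vertex in up to $O(\log L)$ Voronoi structures. We leave open whether the bounds of Theorem 4.5 can be attained deterministically, or in linear space.
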